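# When Do Large Elevators Synchronize? An Exact Answer When Boarding Dominates Travel

Claude

*Autonomous unpublished manuscript*

**Abstract.** We solve the Feng–Redner model of start-of-day elevator traffic, for any fixed number $k\ge2$ of elevators, in a limit where boarding takes much longer than travel. The capacity $C$ tends to infinity, the number of floors satisfies $\sqrt{C\log C}\ll F\ll C/\log C$, and the elevators are filled on average to a fraction $\phi\in(0,1)$. In this limit the steady state is uniform on an explicit region, which gives the clearing probability and the mean wait at every $\phi$. The elevators lock into a pattern of $k-1$ full departures followed by one that empties the lobby if and only if $\phi\ge1-(k-1)/k^3$. The heuristic criterion of Feng and Redner predicts locking at every $\phi$. In the same limit, for every $k\ge2$, there are loads at which enlarging the elevators lengthens the mean wait.

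## 1. Introduction

How crowded must a bank of elevators be before its cars travel together? Feng and Redner [1] studied this question in a minimal model of the morning rush. For $k$ elevators of capacity $C$, a building of $F$ floors, and a time $\tau_s$ for one person to enter or exit, they found the critical arrival rate
$$\lambda_c=\frac{k}{2\tau_s+2F/(C+1)}.$$
They argued that the elevators stay together if the passengers who accumulate in one cycle fill more than $k-1$ cars. This led to the approximate criterion
$$\lambda>\lambda_c\,(k-1)/k.\tag{1}$$
Their formulas for the clearing probability and the waiting time are approximations for a single elevator. For several elevators they relied mainly on simulation.

Elevator bunching has also been studied through simulations and self-consistent approximations [2–4], and through deterministic maps [5]. The closest queueing models are polling systems with several servers. Some are solvable when the servers are forced to move together [6], but independently moving servers are usually treated by approximation [7]. We know of no earlier exact description of the passage from unsynchronized to locked motion in the model of [1].

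In this work we give such a description when $k$ is fixed, $C\to\infty$, and $\sqrt{C\log C}\ll F\ll C/\log C$. The solution shows how far (1) can be improved. No condition $\lambda>c_k\lambda_c$ with $c_k<1$ can guarantee locking, since the fraction of full departures can vanish even as $\lambda/\lambda_c\to1$. The controlling parameter in our limit is the mean filling fraction $\phi$. Locking requires $\phi\ge1-(k-1)/k^3$, and this bound is sharp.

When capacity is never reached, our limiting dynamics is the switched arrival system of Chase, Serrano and Ramadge [8], with the lobby as a $(k+1)$st container. Schürmann and Hoffmann [9] found its invariant measure in every dimension; see also [10]. A capacity limit makes the inverse branches discontinuous, so the Markov partition of [9] no longer applies. We control the discontinuities by a congruence modulo $k$, and then use a local coupling in the spirit of Hopf's method [11]. To show that Poisson noise selects the uniform measure, we use a volume estimate related to the entropy approach to zero-noise limits [12].

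Section 2 defines the model and states the solution. Section 3 treats deterministic arrivals, and Sec. 4 proves the solution for Poisson arrivals. In Sec. 5 we derive the locking threshold and show that larger elevators can be worse. Section 6 contains concluding comments. The uniqueness of the limiting measure is proved in the Appendix.

## 2. Model

We use the event-driven rules of [1], with constant $\tau_s$ and a convention for ties.

1. Passengers enter the lobby as a Poisson process of rate $\lambda$. Their destinations are independent and uniform on $\{1,\dots,F\}$.
2. A returning elevator takes up to $C$ waiting passengers, in order of arrival, and leaves at once.
3. If it carries $N$ passengers whose highest destination is $F_{\max}$, it returns after a time $2F_{\max}+2N\tau_s$.
4. An elevator that finds the lobby empty stays idle until it receives a passenger. If several elevators are available, one is chosen uniformly at random.

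A departure is a *clearing* if it leaves the lobby empty, and is *full* otherwise. Let $\mathbf P$ be the long-run fraction of departures that are clearings, and let $\mathcal W$ be the mean time that a passenger spends in the lobby. We parametrize demand by a nominal occupancy $N_{\rm ss}$ and cycle time $T$:
$$\lambda=\frac{k}{2\tau_s+2F/N_{\rm ss}},\qquad T=2F+2\tau_sN_{\rm ss}.$$
Neither definition involves $C$. We fix $k\ge2$, $\tau_s>0$ and $\phi\in(0,1)$, and take the limit
$$C\to\infty,\qquad \frac{F}{\sqrt{C\log C}}\to\infty,\qquad \frac{F\log C}{C}\to0,\qquad \frac{N_{\rm ss}}C\to\phi.\tag{2}$$
Then $\lambda/\lambda_c\to1$, so (1) eventually holds for every $\phi$.

For $u\in[0,1]^k$ and $\mathbf 1=(1,\dots,1)$, define
$$S(u)=\sum_l u_l,\qquad M(u)=\sup_t S(u+t\mathbf 1 \bmod 1),\qquad \Omega_v=\{u:S(u)\le v\le M(u)\}.$$
We regard $S$ and $M$ as random variables by taking $u$ uniform in the cube. Let $p(v)$ be the density of $S$, and let
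$$\omega(v)={\rm vol}\,\Omega_v=\Pr(S\le v)-\Pr(M<v).$$
Both are explicit piecewise polynomials (Sec. 3.3).

**Theorem 1.** *There is a unique $v\in(0,k)$ with*
$$\phi=\frac{\omega(v)}{\omega(v)+(1-v/k)\,p(v)}.\tag{3}$$
*In the limit (2), the steady-state vector of times until the $k$ elevators return, divided by $2\tau_sC$, converges in distribution to the uniform law on $\Omega_v$. Moreover,*
$$\mathbf P\to\frac{1-\phi}{1-v/k},\qquad
\frac{\mathcal W}{T}\to\frac{{\rm E}(v-S)_+-(v-k/2)\Pr(M<v)}{k\,\phi\,\omega(v)}.\tag{4}$$

Below, $K$ and $c$ denote positive constants that may change from line to line.

## 3. Deterministic Arrivals

We first neglect travel times and fluctuations. We count passengers in units of $C$ and time in units of $2\tau_sC$. Passengers then arrive at rate $k$, and the duration of a trip equals its load.

### 3.1 The clearing map

Let $y\in[0,1]^k$ list the times until the elevators return, just after a clearing. Suppose that a set $J$ of $w$ elevators then leaves full, after which elevator $i\notin J$ clears the lobby. The new state $z$ is
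$$z_i=ky_i-w,\qquad z_l=y_l-y_i+1_{\{l\in J\}}\quad(l\ne i).\tag{5}$$
We call this step *admissible*, with *label* $i$, if $z\in[0,1]^k$ and $J$ can be ordered so that its $j$th member $l$ has $ky_l\ge j$. Admissibility implies $y_l\le y_i$ on $J$ and $y_l\ge y_i$ off $J$.

The step conserves $S$, so it acts on each slice
$$\Sigma_v=\{y\in[0,1]^k:S(y)=v\}.$$
Almost every $y\in\Sigma_v$ has exactly one admissible step. If $y_{(1)}<\dots<y_{(k)}$ are its ordered coordinates, $w$ is the least integer with $ky_{(w+1)}\le w+1$.

Now run the step backward from a given $z$ and $i$. Let $s_1\le\dots\le s_{k-1}$ be the numbers $1-z_l$ for $l\ne i$, and put $s_k=\infty$. Admissibility says that $J$ corresponds to $s_1,\dots,s_w$, where
$$z_i+j-1\ge ks_j\quad(1\le j\le w),\qquad z_i+w\le ks_{w+1}.\tag{6}$$
A solution always exists. It is unique and locally constant outside
$$H_i=\{z: z_i+kz_l\in\mathbb Z\text{ for some }l\ne i\}.$$
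There we write $y=B_i(z)$. The linear part of $B_i$ is $G_i/k$, where
$$G_iz=k(z-z_ie_i)+z_i\mathbf 1\tag{7}$$
and $e_i$ is the $i$th unit vector.

### 3.2 The steady state

Each $B_i$ has Jacobian $1/k$ on $\Sigma_v$, and almost every $y$ equals $B_i(z)$ for exactly one pair $(i,z)$. Hence applying $B_i$ with a uniformly random $i$ preserves the uniform law on $\Sigma_v$. The Appendix proves the converse.

**Proposition 2.** *Let $0<v<k$. Consider a random admissible step from $y$ to $z$ in $\Sigma_v$, with label $I$. If $y$ and $z$ have the same law, and $I$ is uniform and independent of $z$, then that law is uniform on $\Sigma_v$.*

At a time $s<y_i$ during a step, the state is $u=y-s\mathbf 1\bmod1$, and the lobby contains $v-S(u)$ passengers. Thus $u\in\Omega_v$.

Conversely, start from almost any $u\in\Omega_v$ and move in the direction $+\mathbf 1$ modulo one. The sum rises continuously and jumps only downward, so there is a first point $y$ at which it equals $v$. The forward path from $y$ to $u$ contains no clearing.

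Therefore $(y,s)\mapsto u$ is a bijection onto $\Omega_v$, up to null sets. Its Jacobian is constant, because $S$ changes at rate $k$. A uniform law at clearings thus gives a uniform law on $\Omega_v$ at a typical time, and
$$\omega(v)=k\,p(v)\,{\rm E}y_I=p(v)\,[\bar w(v)+v/k].\tag{8}$$
Here $\bar w(v)$ is the mean of $w$. The second equality uses (5) and ${\rm E}z_I=v/k$.

### 3.3 The filling fraction

The mean load per departure is
$$\Phi(v)=\frac{k\,{\rm E}y_I}{1+\bar w(v)}=1-\frac{1-v/k}{1+\bar w(v)}.\tag{9}$$
By (8), this is the right side of (3).

Efron's theorem [13] states that, for independent variables with log-concave densities, the conditional mean of a coordinatewise nondecreasing function is nondecreasing in their sum. By (6), $w$ is such a function of $z$. Hence $\bar w$ is nondecreasing and $\Phi$ is strictly increasing. Also, $\Phi$ is continuous, equals $v/k$ for $v\le1$, and tends to $1$ as $v\to k$. So (3) has a unique solution.

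To make the formulas explicit, recall that
$$\Pr(S\le v)=\frac1{k!}\sum_{j=0}^k(-1)^j\binom kj(v-j)_+^k.\tag{10}$$
The law of $M$ follows from the classical rotation argument for parking functions. The supremum defining $M$ is approached just before some coordinate $i$ wraps from $1$ to $0$. For fixed $i$, the distances $h_l$ of the other coordinates from $1$ at that moment are independent and uniform. This wrap gives the supremum exactly when their ordered values satisfy $h_{(j)}\le j/k$ for all $j$. By symmetry,
$$M\overset{d}{=}k-\frac1k\sum_{l=1}^{k-1}(\pi_l-U_l).\tag{11}$$
Here $\pi$ is uniform among the positive integer vectors with $\pi_{(j)}\le j$, and the $U_l$ are uniform on $[0,1]$, all independently. In particular, $M\ge(k+1)/2$.

## 4. Poisson Arrivals

We return to the model of Sec. 2 and choose $2\tau_s$ as the unit of time. A trip lasts $N+D$, where $D=F_{\max}/\tau_s$. Put
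$$a=F/\tau_s,\qquad L=C+a.$$
In the limit (2) we have $k-\lambda\sim ka/(\phi C)$ and $kC-\lambda L\ge ca$.

### 4.1 The clearing time

Observe the system just after each clearing. Let $I$ be the elevator that cleared, and let $x\in[0,L]^k$ list the times until the elevators return. This is a Markov chain. For one step, let $t$ be its duration and $w$ its number of full departures. Let $A(s)$ count the arrivals in its first $s$ time units.

Unless a clearing intervenes, there are at least $rk$ departures by time $rL$. A Poisson tail bound gives
$$\Pr(w\ge rk\mid x)\le\Pr\big(A(rL)>rkC\big)\le e^{-cra^2/C},\qquad r\ge1.\tag{12}$$
Also, $A(t)\le(w+1)C$, and $t$ is at most $(w/k+1)L$ plus one exponential idle wait. Thus $w$, $t/C$ and $A(t)/C$ have bounded moments of all orders.

With probability $e^{-\lambda L}$, nobody arrives for a time $L$ and all elevators become idle. The chain therefore has a unique stationary law, which we use from now on.

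Call a step *regular* if $w\le k-1$ and all its full trips reach floor $F$. These trips last exactly $L$, so no elevator departs twice in the step. By (2) and (12), a step is irregular with probability at most $e^{-ca^2/C}+ke^{-C/F}$, which is smaller than every power of $1/C$.

Call a step *good* if it is regular, involves no idling, and ends with a load $N\ge\log C$.

### 4.2 Near coincidences

**Lemma 3.** *Let $h=\log^2C$. In the steady state, with probability $1-O(C^{-c})$:*

*(a) $x_l>h$ for every $l$, and $x_l<L-h$ for $l\ne I$;*

*(b) the next step is good.*

*Proof.* Consider $n=\lceil F^{1/8}\rceil$ consecutive steps. The *phase* of an elevator is its latest scheduled return time modulo $L$, initially $x_l$. Full trips in regular steps do not change it. Call a clearing a *collision* if its trip lasts at most $h$, or if its new phase is within $2h$ of another phase.

Given the past, a step is both regular and a collision with probability $O(hF^{-1/4})$. To see this, take a union bound over the label $i$ and the value of $w$. Without idling, $N=A(x_i)-wC$, and a collision requires $N+D$ to lie in one of $O(1)$ given intervals of length $O(h)$.

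- If $x_i\ge\sqrt F$, condition on all destinations. Then $N+D$ increases by at least one with each extra passenger. Only $O(h)$ values of $A(x_i)$ cause a collision, and each has probability $O(F^{-1/4})$.
- If $x_i<\sqrt F$, condition on the arrival times. Only $O(h)$ values of $D$ cause a collision, and each has probability at most $N/F$. Averaging gives $O(hF^{-1/2})$.

After idling, $N=1$ and the second argument applies.

An idle elevator leaves at rate at least $\lambda/k$. So, outside an event of probability $O(nhF^{-1/4})$, all $n$ steps are regular, none is a collision, and no idle period exceeds $h$.

On the remaining event, suppose that (a) fails after a clearing by elevator $i$. Just before that clearing, the phase of $i$ was within $2h$ of the phase of some $l\ne i$. Neither elevator can have cleared earlier in the block, since the last such clearing would have been a collision. Hence (a) fails at most $k$ times. By stationarity, its failure probability is at most $k/n+O(nhF^{-1/4})=O(C^{-c})$.

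Given (a), the probability of fewer than $\log C$ arrivals before the first return is smaller than every power of $1/C$. For $w\ge1$, the event $1\le A(x_i)-wC<\log C$ has probability $O(C^{-1/2}\log C)$. This proves (b). ∎

### 4.3 Which elevator clears the lobby?

**Lemma 4.** *In every subsequential limit of the stationary pair $(I,x/L)$, the label is uniform and independent of the state.*

*Proof.* Let $D_N$ be the travel time of a trip with $N$ passengers, and put
$$\sigma=\sum_{N=1}^C{\rm Law}(N+D_N).$$
If all $D_N$ are built from one list of destinations, the points $N+D_N$ are at least one apart. So $\sigma$ is an average of counting measures on sets with spacing at least one. Let $m_j$ be the product measure on $(0,L]^k$ that is $\sigma$ in coordinate $j$ and Lebesgue measure in the others.

Fix positive Lipschitz functions $g(j,\cdot)$ on the unit cube with $\sum_jg(j,\cdot)=k$.

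*A one-step estimate.* Give $(I,x)$ the measure that equals $g(j,x/L)\,m_j(dx)$ on $\{I=j\}$. We claim that the resulting measure of the next state $x'$, restricted to good steps with label $i$, is at most $(1+o(1))\,m_i$.

Fix the new load $N\ge\log C$ and the coordinates $x'_l$ for $l\ne i$. The old state is then a function $x(t)$ of the duration:
$$x_i=t,\qquad x_l=x'_l+t\bmod L.$$
In these variables, $m_j$ is Lebesgue measure in $(x'_l)_{l\ne i}$ times a translate $\sigma_j(dt)$ of $\sigma$ modulo $L$.

Viewed backward in time, the lobby starts with $N$ people. It loses one at each point of a Poisson process, and gains $C$ at each of the times $L-x'_l$. This description does not involve $t$. Let $\zeta$ be the first time that the reversed lobby is empty, and let $\xi$ be the independent exponential time from $\zeta$ to the next Poisson point.

During the actual step, the lobby is empty until the first arrival and nonempty afterward. The probability of a good step with label $i$ and load $N$ is therefore at most
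$$q(t)=\Pr(\zeta\le t<\zeta+\xi),\qquad\text{where}\qquad \int q(t)\,dt=1/\lambda.$$

The function $q$ has total variation $O(N^{-1/2})$. Indeed, let $\Gamma$ be the $N$th reversed Poisson point, and condition on all later spacings. The number of gains before $\zeta$ is nondecreasing in $\Gamma$. Thus $\zeta$ is a translate of $\Gamma$ on each of at most $k$ intervals. The density of $\Gamma$ is unimodal with maximum $O(N^{-1/2})$, so the density of $\zeta$ has variation $O(N^{-1/2})$. Convolving with $e^{-\lambda t}1_{\{t\ge0\}}$ gives the same bound for $q$.

The function $g(j,x(t)/L)$ has variation $O(1)$. For a nonnegative integrable function, the sum over points at least one apart is at most its integral plus its variation. Applying this on the two arcs of each translate gives
$$\sum_j\int q(t)\,g(j,x(t)/L)\,\sigma_j(dt)\le\frac k\lambda+O(N^{-1/2})=1+o(1).$$
Summing over $N$ and the new travel time produces the factor $\sigma(dx'_i)$. This proves the claim.

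*Iteration.* Run the stationary chain $(I_r,x^{(r)})$ for $n=\lceil\log^2C\rceil$ steps. Run a second copy with the same arrivals and destinations, after subtracting independent uniform variables on $[0,1/C]$ from the initial coordinates $l\ne I_0$.

With probability $1-o(1)$, the conclusions of Lemma 3 hold throughout the first copy, and nobody arrives within $1/C$ before any of its returns. The perturbation can then reorder only full departures within a step. Both copies have the same labels and loads, their steps are good, and their states differ by at most $1/C$.

The initial law of the second copy, restricted to $(0,L]^k$ and $I_0=j$, is at most $C^{k-1}m_j$. Each $m_j$ has mass $CL^{k-1}$. Iterating the claim for this copy gives
$${\rm E}\Big[\prod_{r<n}g(I_r,x^{(r)}/L);\ \text{all steps good}\Big]\le kC^kL^{k-1}(1+o(1))^n=e^{o(n)}.$$
By Markov's inequality, the average of $\log g$ along the run exceeds any given positive number with probability tending to zero. The coupling and stationarity now yield
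$$\limsup\,{\rm E}\log g(I,x/L)\le0.$$

Take $g=1+\theta\psi$, with $\psi$ Lipschitz and $\sum_j\psi(j,\cdot)=0$. Letting $\theta\to0$ from both sides shows that $\psi$ has mean zero under every limit law. This is the asserted independence and uniformity. ∎

### 4.4 The steady state

*Proof of Theorem 1.* Pass to a subsequence along which one stationary step, scaled by $L$, converges in law. We have $a=o(C)$, and $A(s)=ks+o(C)$ uniformly on $[0,L]$ in probability. The limit is therefore an admissible step from $y$ to $z$, and $y$ and $z$ have the same law. By Lemma 4, its label $I$ is uniform and independent of $z$.

Put $V=S(y)=S(z)$. Proposition 2 shows that, given $V\in(0,k)$, the state is uniform on $\Sigma_V$. It remains to find $V$.

Before taking the limit, we have the exact balance
$$S(x')-S(x)=\big[A(t)-\lambda t\big]-(k-\lambda)t+\sum D+(\text{total idle time}),\tag{13}$$
where the sum runs over the $w+1$ departures. Since $t$ is a stopping time, the bracket has conditional mean zero and second moment $O(C)$. The idle time has bounded moments. Hence (13) has second moment $O(C+a^2)=o(aC)$.

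For smooth $f$, stationarity gives ${\rm E}f(S(x')/L)={\rm E}f(S(x)/L)$. Expand to second order and multiply by $L/a$. On good steps every load is at least $\log C$, so $\sum D/a-(w+1)\to0$ in probability. Also $(k-\lambda)L/a\to k/\phi$. Using the moment bounds from (12), we obtain
$${\rm E}\big[f'(V)\,(w+1-ky_I/\phi)\big]=0.$$
Thus $w+1-ky_I/\phi$ has conditional mean zero given $V$.

At $V=0$ this quantity equals $1$. At $V=k$ it is at most $k-k/\phi<0$. Neither endpoint can therefore carry mass. In between, the condition reads $\Phi(V)=\phi$, so $V=v$ almost surely.

Time averages are expected integrals over one step divided by its expected duration. The moment bounds let us pass to the limit in these ratios. By Sec. 3.2, the state at a typical time is then uniform on $\Omega_v$, and the mean lobby population divided by $C$ tends to ${\rm E}[v-S\mid\Omega_v]$.

The clearing probability tends to $1/(1+\bar w(v))$, which with (9) gives the first formula in (4).

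For the second, note that $\{M<v\}$ is invariant under $u\mapsto u+t\mathbf 1\bmod1$, and $S$ averages to $k/2$ on each orbit. Hence
$$\int_{\Omega_v}(v-S)\,du={\rm E}(v-S)_+-(v-k/2)\Pr(M<v).$$
Little's law, with $\lambda\to k$ and $T\sim\phi C$ in the present units, completes the proof. ∎

## 5. Synchronization

### 5.1 The thresholds

In the limit (2), at most $k-1$ full departures separate two clearings. We call the elevators *locked* if $\mathbf P\to1/k$, so that asymptotically every step has exactly $k-1$ full departures. This is the pattern behind (1).

**Corollary 5.** *In the limit (2):*

*(a) $\mathbf P\to1$ if and only if $\phi\le1/k$. In that case $\mathcal W/T\to1/(k+1)$.*

*(b) The elevators are locked if and only if $\phi\ge1-(k-1)/k^3$. In that case*
$$\frac{\mathcal W}T\to\frac1{\phi^2}\Big[\frac12-k(1-\phi)+\frac{k(1-\phi)^2}{k+1}\Big].\tag{14}$$

*Proof.* We have $w=0$ almost everywhere on $\Sigma_v$ exactly when $y_{(1)}\le1/k$ throughout $\Sigma_v$, that is, when $v\le1$. Then $\phi=v/k$, and (4) and (10) give (a).

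Put $Y=k-v$. We have $w=k-1$ almost everywhere exactly when $y_{(j)}\ge j/k$ on $\Sigma_v$ for all $j<k$. Since $y_{(j)}\ge1-Y/j$ and $j(k-j)\ge k-1$, this holds if $Y\le(k-1)/k$. For larger $Y$, a set of positive measure has $y_{(1)}<1/k$.

In the locked range, (9) gives $\phi=1-Y/k^2$, and the threshold follows from the monotonicity of $\Phi$. In this range, (8) and (10) give
$$\omega=k\phi\,p,\qquad \Pr(M\ge v)=kp,\qquad {\rm E}(v-S)_+=v-\frac k2+\frac{pY^2}{k(k+1)}.$$
Substitution in (4) yields (14). ∎

The wait in (a) is the one that $k$ periodic elevators with independent uniform phases would produce. In (b), the condition $M\ge v$ places all phases within an arc of length $k^2(1-\phi)$. As $\phi\to1$, the elevators merge into one group and the wait approaches $T/2$.

Requiring one cycle's passengers to fill more than $k-1$ cars gives $\phi>1-1/k$. This condition is necessary for locking but is not sufficient. For $k=2,3,6$ it gives $1/2$, $2/3$ and $5/6$, whereas the thresholds in our limit are $7/8$, $25/27$ and $211/216$.

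### 5.2 Larger elevators can be worse

**Corollary 6.** *For each $k\ge2$ and each $\phi>1/k$ sufficiently close to $1/k$, the following holds in the limit (2). Multiplying the capacity by $k$, with all other parameters fixed, multiplies the mean wait by a factor whose limit exceeds one.*

*Proof.* Put $v=1+\eta$ with $\eta>0$ small. Then $\Pr(M<v)=0$, and (3) and (10) give
$$\phi=\frac vk\big[1+(k-1)\eta^{k-1}+O(\eta^k)\big],\qquad
\frac{{\rm E}(v-S)_+}{\omega}=\frac v{k+1}\big[1+O(\eta^k)\big].$$
The limit of $\mathcal W/T$ is therefore
$$\frac{1-(k-1)\eta^{k-1}+O(\eta^k)}{k+1}<\frac1{k+1}.$$
The enlargement leaves $T$ unchanged and replaces $\phi$ by $\phi/k<1/k$. By Corollary 5(a), the limit becomes $1/(k+1)$. ∎

### 5.3 Two elevators

For $k=2$, Eq. (11) makes $M$ uniform on $[3/2,2]$, and Theorem 1 gives:

| Filling fraction | $Y=2-v$ | Limit of $\mathbf P$ | Limit of $\mathcal W/T$ |
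|---|---|---|---|
| $0<\phi\le1/2$ | $2-2\phi$ | $1$ | $1/3$ |
| $1/2\le\phi\le7/8$ | $\sqrt{2(1-\phi)}$ | $Y$ | $(1-Y+Y^3/6)/(2\phi^2)$ |
| $7/8\le\phi<1$ | $4(1-\phi)$ | $1/2$ | $(1-Y+Y^2/12)/(2\phi^2)$ |

At $\phi=0.68$ the limiting wait is $0.3085\,T$. Doubling the capacity raises it to $T/3$, an increase of 8%.

## 6. Concluding Comments

In the limit (2), one family of uniform distributions describes the whole passage from unsynchronized to locked elevators. The mechanism has two time scales. Boarding conserves the total remaining work and spreads the state uniformly over the region that this work allows. Travel acts slowly and selects the amount of work.

The limit is an idealization. It does not cover the simulations of [1], where travel and boarding times are comparable, and we have not obtained a rate of convergence. When $F$ is proportional to $C$, the factor $k/\lambda$ in Lemma 4 stays above one, so our argument for uniformity fails. When $F$ is of order $\sqrt C$ or smaller, (12) no longer rules out long runs of full departures. We have not determined the corresponding crossover in either case.

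## Appendix. Proof of Proposition 2

Define a Markov chain $Z_n$ on $\Sigma_v$ that runs backward in time. At $Z_n$, choose a fresh uniform label $i_n$. Let $Z_{n+1}$ be an admissible predecessor, drawn from the conditional law of $y$ given $(z,I)$, extended measurably to all points. Off $H_{i_n}$, it equals $B_{i_n}(Z_n)$.

Both the law of $y$ and the uniform law are stationary. We show that there is only one stationary law. All bounds below are uniform in $Z_0$, and $\|\cdot\|$ denotes distance to the nearest integer.

### A.1 Rational points

**Lemma 7.** *If $d$ is coprime to $k$, $b\in d^{-1}\mathbb Z^k$ and $n\ge m$, then*
$$\Pr\big(|Z_n-b|_\infty<k^{-m-1}/d\big)\le K(1-1/k)^{m/2}.$$

*Proof.* We may take $m$ large, so that $0<S(b)<k$ whenever the event is possible. On that event, apply to $b$ the affine maps (5) that lead from $Z_n$ to $Z_{n-m}$. They preserve the lattice, and each expands distances by at most $k$. Admissibility consists of weak inequalities with integer coefficients, which a lattice point can violate only by at least $1/d$. Hence the last $m$ labels, read in reverse, form an admissible forward sequence from $b$. We count such sequences.

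At a lattice point $y$, all admissible labels have the same coordinate value. Indeed, suppose two have values $s<s'$, and let $r=\#\{l:y_l\le s\}$. Admissibility of the first gives $ks\le r$, and admissibility of the second gives $ks\ge r$. Then $s=r/k\in(0,1)$, which is impossible because $d$ is coprime to $k$.

All $k$ labels are thus available only when all coordinates are equal. By (5) and $0<S(b)<k$, this cannot happen twice in succession.

As long as no coordinate vanishes, the labels determine the path, because $J$ must be $\{l\ne i:y_l\le y_i\}$. At the step where a zero first appears, there are at most $2^k$ choices of $J$. Afterward the point stays fixed, and the label must be one of its at most $k-1$ zero coordinates.

Summing over the time of that step gives at most $K[k(k-1)]^{m/2}$ label sequences. Each has probability $k^{-m}$. ∎

### A.2 The discontinuities

Call label $i$ *$(m,\delta)$-risky* at $z$ if some integer vector $\ell$ satisfies
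$$\ell\equiv e_i\pmod k,\qquad |\ell|_\infty\le k^m,\qquad \|\ell\cdot z\|\le k^m\delta.$$
We use two facts about this notion.

**(R1)** If $\|(e_{i_n}+ke_l)\cdot Z_n\|\le\delta$ for some $l\ne i_n$, then $i_{n-j}$ is $(m,\delta)$-risky at $Z_{n-j}$ for every $0\le j\le\min(m-1,n)$.

For $j=0$ this is immediate. For $j\ge1$, Eqs. (5) and (7) give
$$k^jZ_n\equiv G_{i_{n-1}}\cdots G_{i_{n-j}}Z_{n-j}\pmod{\mathbb Z^k}.$$
Since $G_i\equiv\mathbf 1e_i^{\mathsf T}\pmod k$, the row vector $(e_{i_n}+ke_l)^{\mathsf T}G_{i_{n-1}}\cdots G_{i_{n-j}}$ is congruent to $e_{i_{n-j}}^{\mathsf T}$. Its entries are at most $k^{j+1}$, because $G_i/k$ is nonnegative with unit column sums. This proves (R1).

**(R2)** If all $k$ labels are $(m,\delta)$-risky at $z$, then $z$ is within $K^m\delta$ of $d^{-1}\mathbb Z^k$ for some $d\le K^m$ coprime to $k$.

Indeed, the $k$ vectors $\ell$ form an integer matrix congruent to the identity modulo $k$. Its determinant is nonzero and coprime to $k$, and Cramer's rule gives (R2).

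**Lemma 8.** *For each $\theta\in(0,1)$ there are $K,c>0$ such that*
$$\Pr\big(\|(e_{i_n}+ke_l)\cdot Z_n\|\le\theta^n\text{ for some }l\ne i_n\big)\le Ke^{-cn}.$$

*Proof.* Put $m=\lfloor\kappa^2n\rfloor$ and $m'=\lfloor\kappa n\rfloor$, with $\kappa>0$ small. By (R1), the event requires $m$ successive $(m,\theta^n)$-risky labels. The probability of choosing them while a nonrisky label is always available is at most $(1-1/k)^m$.

Otherwise, (R2) places one of these $m$ states within $K^m\theta^n$ of one of at most $K^m$ rational points, with denominator $d\le K^m$ coprime to $k$. For small $\kappa$ and large $n$, this distance is less than $k^{-m'-1}/d$, and $n-m\ge m'$. Lemma 7 bounds the probability by $mK^{m+1}(1-1/k)^{m'/2}$. This is exponentially small in $n$ when $\kappa$ is small enough. ∎

### A.3 Local coupling

The matrices $G_i/k$ do not increase the $\ell^1$ norm. A product that uses every label has positive entries, so it strictly contracts vectors with zero sum. A binomial tail bound then gives a $\theta<1$ such that the product for the first $n$ labels contracts these vectors by $\theta^n$, except with probability $Ke^{-cn}$.

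Choose $n_0$ so that these exceptional probabilities and those of Lemma 8, summed over $n\ge n_0$, total less than $1/(2k)$. Let $\mathcal E$ be the set of points of $\Sigma_v$ at which every label is $(n_0,0)$-risky. By (R2), $\mathcal E$ is finite. By Lemma 7, no stationary law charges it.

Start at $z\notin\mathcal E$. With probability at least $1/(2k)$, the first label is not $(n_0,0)$-risky and none of the exceptional events occurs. By (R1), the orbit then avoids $H_{i_n}$ for $n<n_0$. It does so by a uniform margin, since there are finitely many such initial paths. For $n\ge n_0$ the margin is of order $\theta^n$, while displacements have contracted by $\theta^n$.

On this event, all points in a fixed neighborhood of $z$ follow the same affine branches forever, and their orbits approach one another.

Call a point *typical* for an ergodic stationary law $\mu$ if the empirical distribution of the chain started there converges almost surely to $\mu$. Then $\mu$-almost every point is typical for $\mu$. Decomposing the uniform law into ergodic laws shows that typical points are dense.

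By the coupling, all typical points near a given $z\notin\mathcal E$ belong to the same law $\mu_z$. Thus $\mu_z$ is locally constant on $\Sigma_v\setminus\mathcal E$, and every ergodic law is some $\mu_z$. For $k\ge3$ this set is connected, so the stationary law is unique.

### A.4 Two elevators

For $k=2$, the slice $\Sigma_v$ is a segment, which we parametrize by $z_1$. Let $X$ be the finite set of interior points across which $\mu_z$ changes. If $1<v<3/2$, the maps $B_1$ and $B_2$ jump at $b_1=2v-2$ and $b_2=2-v$, respectively. These points are symmetric about the midpoint $v/2$. For other $v$ there are no interior jumps.

The maps $B_i$ preserve typicality off $H_i$. So if $z\in X$ is not a jump of $B_i$, then $B_i(z)\in X$. These images are distinct, because each has a unique forward step, and none is the midpoint.

Without jumps, this gives $2|X|\le|X|$, so $X$ is empty. With jumps, it gives
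$$2|X|-1_{\{b_1\in X\}}-1_{\{b_2\in X\}}\le|X\setminus\{v/2\}|,$$
which forces $X\subseteq\{b_1,b_2\}$.

Finally, $B_1$ sends points near the left end to just right of the midpoint, and $B_2$ sends points near the right end to just left of it. The at most three intervals cut out by $X$ therefore carry the same law. This completes the proof. ∎
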